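\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\begin{frontmatter}
\title{The parameterized approximability of decision path pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the pricing problem of the Column Generation approach to classification trees of Firat et al., who proved it strongly NP-hard when the depth $k$ is unbounded. We show that, unless FPT $=$ W[1], no algorithm with running time $f(k)N^{O(1)}$ approximates it within $N^{1-\varepsilon}$ on data with $N$ rows and $N$ binary features. When all nodes share one set of splits, as in the original reduction, the problem is Maximum $k$-Set Intersection. For this case we prove W[1]-hardness within $N^{1/2-\varepsilon}$, which improves Lin's ratio $N^{\Theta(1/\sqrt{k})}$. The exponent $1/2$ is a threshold: for randomized algorithms, hardness at any exponent strictly between $1/2$ and $1$ is equivalent to the search form of the Parameterized Inapproximability Hypothesis.
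\end{abstract}
\end{frontmatter}

\section{Introduction}

A classification tree sends each row of a data set to a leaf through a sequence of tests on single features. Firat et al.\ \cite{Firat} construct trees of depth $k$ by Column Generation (CG), with one variable for each root-to-leaf sequence of tests. Each iteration of their method solves a pricing problem, which asks for a sequence of high reduced cost.

Enumeration solves the pricing problem in polynomial time for fixed $k$, but the degree of the polynomial grows with $k$. The main theorem of \cite{Firat} says that a special case, called DPP, is strongly NP-hard for arbitrary depth. The existence of an efficient pricing algorithm is left open there. NP-hardness does not settle this question, for two reasons. The master problem already has $2^k$ leaves, so a pricing time such as $2^kN^2$ would be acceptable. Moreover, CG can make progress with columns that are only approximately optimal.

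We make three contributions. First, we show that allowing both an arbitrary dependence on $k$ and a ratio of $N^{1-\varepsilon}$ leaves DPP intractable. Second, and this is our main result, we prove intractability within $N^{1/2-\varepsilon}$ when all nodes have the same candidate splits. Third, we show that raising the exponent $1/2$ amounts to proving a form of the Parameterized Inapproximability Hypothesis (PIH). The hardness reductions are deterministic, and the first two results assume only FPT $\neq$ W[1].

Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:prel} gives the notation and states the theorems. Section \ref{sec:rows} converts gaps in the size of a union into gaps for DPP. Sections \ref{sec:common} and \ref{sec:csp} construct such gaps. Section \ref{sec:alg} contains the conditional approximation algorithm, and Section \ref{sec:end} concludes.

\section{Related work}\label{sec:lit}

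\paragraph{Pricing and set intersection}
Patel et al.\ \cite{Patel} improve the CG method of \cite{Firat} and also price by integer programming. In combinatorial terms, DPP asks for $k$ sets with a large intersection. For unbounded $k$, the version with one list of sets per choice is NP-hard to approximate \cite{CP,STY}. The version with a single list is hard to approximate under a stronger assumption on NP \cite{Xavier}. These results do not address running times $f(k)N^{O(1)}$.

\paragraph{Parameterized set intersection}
The closest result is due to Lin \cite{Lin}. He proves that the single-list version is W[1]-hard to approximate within $N^{\Theta(1/\sqrt k)}$, so his exponent tends to zero as $k$ grows. Bukh, Karthik and Narayanan \cite{BKN} obtain tight running time bounds for ratios that depend only on $k$, under the Exponential Time Hypothesis (ETH) and its strong form. Related biclique and dense subgraph problems are treated under Gap-ETH in \cite{CCK}. A refutation of ETH has since been announced \cite{OpenAI}, and we use none of these three hypotheses. We do follow Lin's scheme of composing an instance with a threshold graph.

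\paragraph{Parameterized constraint satisfaction}
PIH was formulated by Lokshtanov et al.\ \cite{LRSZ}. To our knowledge, it is open whether it follows from FPT $\ne$ W[1]. Its list versions, Baby PIH \cite{GRS} and Average Baby PIH \cite{LCLLZ}, do follow. The union gap that we need for node-dependent splits is essentially Average Baby PIH, and we obtain it as a by-product of another construction. Encoding vertices by vectors in order to create a gap is familiar from work on Clique \cite{LinClique,CFLL}. An equivalence between PIH and hardness of Maximum Coverage, in the spirit of our Theorem \ref{thm:equiv}, appears in \cite{KLM}.

\paragraph{Algebraic tools}
We use unbalanced dimension expanders (see \cite{GRX}), the polynomial argument for the joints problem \cite{GuthKatz,KSS,Quilodran}, and the subspace designs of Guruswami and Kopparty \cite{GK}. The idea of combining these designs with a Brascamp--Lieb inequality is due to Brakensiek et al.\ \cite{BCDZ}.

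\section{Preliminaries}\label{sec:prel}

Let $R$ be a set of rows and $F$ a set of features. A row \emph{passes} the split $(f,v_f\le\mu)$ if its value of $f$ is at most $\mu$. It then moves to the left child, and otherwise to the right child. Let $l$ be a leaf at depth $k$. A \emph{decision path} assigns distinct splits to the $k$ internal nodes above $l$, where node $j$ takes its split from a given set $S(j)$.

\begin{quote}
{\sc Problem:} {\sc Decision Path Pricing (DPP)}\\[1ex]
{\sc Instance:} Rows $R$, features $F$, a leaf $l$ at depth $k$, and the sets $S(j)$.\\[1ex]
{\sc Goal:} Find a decision path that directs as many rows as possible to $l$.
\end{quote}

In \cite{Firat} this problem arises from the dual values $\alpha=\gamma=0$ and $\beta=-1$. If all rows have the same target, the reduced cost is then twice the number of rows at $l$. Our lower bounds therefore hold for the general pricing problem as well.

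We write $\OPT$ for the optimum, with $\OPT=0$ if there is no path. We write $N$ for the larger of $|R|$ and the number of splits. A $\rho$-approximation returns a path with at least $\OPT/\rho$ rows. An algorithm is \emph{FPT} if it runs in time $f(k)N^{O(1)}$ for a computable $f$.

An instance is \emph{uniform} if $l$ is the leftmost leaf and all sets $S(j)$ are equal. The task is then to choose $k$ splits that many rows pass simultaneously. The instances in the NP-hardness proof of \cite{Firat} are uniform.

\begin{theorem}\label{thm:main}
Fix $0<\varepsilon<1/4$. The following problems are W[1]-hard with parameter $k$, even for $N$ rows and $N$ binary features.
\begin{enumerate}
\item[(a)] Given a DPP instance, distinguish $\OPT\ge N^{1-\varepsilon}$ from $\OPT\le N^{\varepsilon}$.
\item[(b)] Given a uniform DPP instance, distinguish $\OPT\ge N^{1/2-\varepsilon}$ from $\OPT\le N^{\varepsilon}$.
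\end{enumerate}
\end{theorem}

Part (a) is optimal in the exponent. A bipartite matching computation decides whether a given row can be directed to $l$, and this gives ratio $N$ in polynomial time.

To describe the limit of part (b), recall that a \emph{2-CSP} has $\kappa$ variables with domains in $\{1,\dots,n\}$, and constraints on some pairs of variables, at most one per pair. With parameter $\kappa$, satisfiability is W[1]-hard, since Clique is a special case. PIH asserts that, for some $\eta>0$, no FPT algorithm distinguishes satisfiable instances from those in which every assignment violates more than an $\eta$ fraction of the constraints.

\begin{theorem}\label{thm:equiv}
For every $\gamma\in(1/2,1)$, the following statements are equivalent.
\begin{enumerate}
\item[(A)] Uniform DPP has a randomized FPT $N^\gamma$-approximation.
\item[(B)] For every $\eta>0$, some randomized FPT algorithm, given a satisfiable 2-CSP, finds an assignment satisfying at least a $1-\eta$ fraction of the constraints.
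\end{enumerate}
The implication from (A) to (B) also holds for deterministic algorithms. In particular, PIH excludes an FPT $N^{1-\varepsilon}$-approximation for uniform DPP.
\end{theorem}

Families of sets are indexed throughout, so distinct members may be equal as sets.

\section{From unions to decision paths}\label{sec:rows}

\subsection{Nearly independent subspaces}

We need many small subspaces, any $t$ of which are nearly independent. It is essential that the ambient space has no more vectors than there are subspaces.

\begin{lemma}\label{lem:sub}
Let $t\ge1$ and $b\ge2$ be integers, and put $d=(tb)^2$. There is a computable $q_0(t,b)$ with the following property. Let $q\ge q_0$ be a power of two, and let $\ell=tdm$ for an integer $m\geq1$. In time $f(t,b)q^{O(\ell)}$ one can construct $q^\ell$ subspaces $V_\lambda\subseteq\F_q^\ell$, each of dimension at most $d$, such that any $t$ of them span a space of dimension at least $(1-1/b)td$.
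\end{lemma}

\begin{proof}
Put $B=td$. We first find $B\times tB$ matrices $\Gamma_1,\dots,\Gamma_d$ with
\begin{equation}\label{eq:exp}
\dim\sum_{a=1}^d\Gamma_aX\ \ge\ (1-1/b)\,d\dim X
\qquad\text{for all subspaces $X$ with }\dim X\le t.
\end{equation}
Work over the algebraic closure $\overline{\F}_2$, and fix independent vectors $x_1,\dots,x_j$ with $1\le j\le t$. The linear map that sends $(\Gamma_a)$ to the $B\times jd$ matrix with columns $\Gamma_ax_i$ is onto. For $\Delta=jd/b+1$, the matrices of rank at most $jd-\Delta$ form a variety of codimension
\[
\Delta(B-jd+\Delta)\ \ge\ \Delta^2\ >\ j^2t^2d\ \ge\ jtB .
\]
The vectors $x_i$ have only $jtB$ coordinates. Hence the tuples that violate (\ref{eq:exp}) lie in a proper subvariety, and some nonzero polynomial $\Psi$ over $\F_2$ vanishes on all of them. Such a $\Psi$ can be computed from $t$ and $b$ by quantifier elimination. Put $q_0=\deg\Psi+1$. Searching a grid of side $q_0$ in $\F_q$ gives a tuple with $\Psi\ne0$, which satisfies (\ref{eq:exp}).

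Let $\lambda$ range over $\F_{q^\ell}$. View $x_\lambda=(1,\lambda,\dots,\lambda^{t-1})$ as a vector over $\F_q$, cut into $m$ blocks of length $tB$. Let each $\Gamma_a$ act blockwise, and let $V_\lambda$ be the span of $\Gamma_1x_\lambda,\dots,\Gamma_dx_\lambda$.

By the Vandermonde determinant, any $t$ of the vectors $x_\lambda$ span a space $X$ of dimension $t$. Let $X_i$ consist of the $i$-th blocks of those vectors of $X$ whose first $i-1$ blocks vanish. Then $\sum_i\dim X_i=t$. Define $Y_i$ in the same way for $Y=\sum_a\Gamma_aX$. We have $Y_i\supseteq\sum_a\Gamma_aX_i$, so (\ref{eq:exp}) gives $\dim Y=\sum_i\dim Y_i\ge(1-1/b)dt$.
\end{proof}

\subsection{Rows and features}

\begin{proposition}\label{prop:rows}
Let $\mathcal A$ be a family of subsets of a set $\mathcal U$, and let $u<t$ and $b\ge2$ be positive integers. In time $f(t,b)(|\mathcal A|+|\mathcal U|)^{O(1)}$ one can construct $N$ rows, $N$ binary features and one split per feature. Each member of $\mathcal A$ has its own split, and no row passes any of the remaining splits. For every subfamily of $\mathcal A$:
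\begin{enumerate}
\item[(i)] if its union has at most $u$ elements, at least $N^{1-u/t}$ rows pass all its splits;
\item[(ii)] if its union has at least $t$ elements, at most $N^{1/b}$ rows pass all its splits.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:sub} with $m=1$. Take the least admissible $q$ for which $N=q^{td}$ is at least $|\mathcal A|+|\mathcal U|$, and give each $\lambda\in\mathcal U$ its own subspace $V_\lambda$. The rows are the vectors of $\F_q^{td}$. The feature of a member $A$ has value $0$ on the rows orthogonal to $\sum_{\lambda\in A}V_\lambda$, and value $1$ elsewhere. The remaining features are constantly $1$. All thresholds are $0.5$.

The rows that pass the splits of a subfamily with union $U$ form the orthogonal complement of $\sum_{\lambda\in U}V_\lambda$. Its dimension is at least $td-ud$ in case (i), and at most $td/b$ in case (ii).
\end{proof}

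\section{Hardness with a common set of splits}\label{sec:common}

In a graph without a $\kappa$-clique, any $\binom\kappa2$ edges cover at least $\kappa+1$ vertices. Through Proposition \ref{prop:rows}, this gives only an exponent of order $1/\kappa$. In this section we raise the ratio $(\kappa+1)/\kappa$ between the union sizes to almost $2$. A clique will correspond to a subspace over a large field. A set that misses a constant fraction of such a subspace contains almost none of its lines, so an incomplete second copy is of almost no use.

\subsection{Ordering a small set of points}

The proof of the next lemma is the joints argument of \cite{KSS,Quilodran}.

\begin{lemma}\label{lem:order}
Let $q$ be a power of two, let $\ell\ge D$, and let $U\subseteq\F_q^\ell$ satisfy $|U|<\binom{\sigma+D+1}{D+1}$. One can order $U$ and choose a $D$-dimensional subspace $W_x$ for each $x\in U$ so that the following holds. If a line through $x$ has more than $\sigma$ points of $U$ that do not precede $x$, then its direction lies in $W_x$.
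\end{lemma}

\begin{proof}
It suffices to find, in every nonempty $X\subseteq U$, a point $x$ such that the lines through $x$ with more than $\sigma$ points of $X$ span at most $D$ dimensions. We then place $x$ first and continue with $X\setminus\{x\}$.

Suppose instead that each $x\in X$ lies on $D+1$ such lines with independent directions. Choose a linear map $\tau:\overline{\F}_2^{\,\ell}\to\overline{\F}_2^{\,D+1}$ that keeps each of these finitely many systems of directions independent. By counting coefficients, some nonzero polynomial $g$ of degree at most $\sigma$ vanishes on $\tau(X)$. Choose $g$ of least degree.

The polynomial $g$ vanishes on the images of all the chosen lines, so its gradient vanishes on $\tau(X)$. By minimality, all its partial derivatives are identically zero. In characteristic two this makes $g$ a square. As $g$ is not constant, its square root contradicts minimality.
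\end{proof}

\subsection{The reduction from Clique}

\begin{proposition}\label{prop:two}
Fix $0<\varepsilon<1$. Given a graph on $n$ vertices and $\kappa\ge2$, one can construct in time $f(\kappa)n^{O(1)}$ a family $\mathcal A$ and integers $u,k$, computable from $\kappa$, such that:
\begin{enumerate}
\item[(i)] if the graph has a $\kappa$-clique, some $k$ members have a union of size at most $u$;
\item[(ii)] otherwise, any $k$ members have a union of size greater than $(2-\varepsilon)u$.
\end{enumerate}
\end{proposition}

\begin{proof}
The construction has three parts.
\begin{itemize}
\item \textit{Subspaces.} Use Lemma \ref{lem:sub} with $t=\kappa+1$ and $b=\kappa+2$, and put $D=\kappa d$. Let $q$ be a sufficiently large power of two, depending only on $\kappa$ and $\varepsilon$. Take the least admissible $\ell$ with $q^\ell\ge n$, so that $q^\ell\le q^{td}n$. Give each vertex $v$ its own subspace $V_v$. Any $\kappa+1$ of them span more than $D$ dimensions. For an edge $e=vv'$, put $V_e=V_v+V_{v'}$.
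\item \textit{Members.} For every edge $e$ and all $x,y\in\F_q^\ell$, the member $(e,x,y)$ is the affine subspace $x+\F_qy+V_e$.
\item \textit{Parameters.} Put $h=\binom\kappa2$, $u=q^D$ and $k=hu^2$.
\end{itemize}

Suppose that there is a $\kappa$-clique. The subspaces of its vertices lie in a subspace $W$ of dimension $D$. The $k$ members with $e$ in the clique and $x,y\in W$ are contained in $W$. This proves (i).

Now suppose that there is no $\kappa$-clique. A $D$-dimensional subspace contains $V_v$ for at most $\kappa$ vertices, so
\begin{equation}\label{eq:few}
\text{a $D$-dimensional subspace contains $V_e$ for at most $h-1$ edges.}
\end{equation}
Let $|U|\le(2-\varepsilon)u$. We show that fewer than $k$ members are contained in $U$. Below, $o(1)$ refers to $q\to\infty$ with $\kappa$ and $\varepsilon$ fixed. These terms are explicit and do not depend on $n$ or $U$.

\emph{Step 1: most members are regular.} Apply Lemma \ref{lem:order} with
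\[
\sigma=\big\lceil(2(D+1)!\,u)^{1/(D+1)}\big\rceil=o(q).
\]
Call a member $(e,x,y)$ contained in $U$ \emph{regular} if $Y=\F_qy+V_e$ lies in $W_x$. Fix $e$ and $y$. The points $x$ with $x+Y\subseteq U$ form a union of cosets of $Y$. Choose a basis of $Y$, which has at most $2d+1$ vectors. Each basis vector partitions these cosets into parallel lines, and it belongs to $W_x$ for all but the last $\sigma$ points $x$ of each line. So at most a fraction $(2d+1)\sigma/q=o(1)$ of the members contained in $U$ are not regular.

\emph{Step 2: counting lines.} Let $\Lambda$ be the number of pairs $(x,y)$ with $x+\F_qy\subseteq U$ and $y\in W_x$. By (\ref{eq:few}), there are at most $(h-1)\Lambda$ regular members.

By a \emph{flat} we mean a $D$-dimensional affine subspace. Call a flat \emph{rich} if it contains at least $q^{-1/3}u$ points of $U$. If $x+W_x$ is not rich, there are at most $q^{-1/3}u$ choices for $y$, because $x+y\in U\cap(x+W_x)$. Such points $x$ contribute at most $2q^{-1/3}u^2$ to $\Lambda$.

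Two distinct flats share at most $u/q$ points. Thus $J$ rich flats cover at least $Jq^{-1/3}u-\binom J2u/q$ points of $U$. Taking $J=\lceil3q^{1/3}\rceil$ shows that, for large $q$, there are at most $3q^{1/3}$ rich flats. Likewise, if $q>3/\varepsilon$, at most one flat has more than $(1-\varepsilon/3)u$ points of $U$. This flat contributes at most $u^2$ to $\Lambda$.

In any other rich flat, a fraction $\mu\ge\varepsilon/3$ of the points lies outside $U$. Choose $x$ in the flat and $y$ in its direction space, uniformly and independently. The $q$ points $x+ay$ with $a\in\F_q$ are uniform and pairwise independent. By Chebyshev's inequality, they all lie in $U$ with probability at most $1/(\mu q)\le3/(\varepsilon q)$. Altogether,
\[
\Lambda\le u^2\left(1+2q^{-1/3}+9\varepsilon^{-1}q^{-2/3}\right).
\]

Hence $U$ contains at most $(1+o(1))(h-1)u^2$ members. This is less than $k$ for a sufficiently large, computable $q$.
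\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Apply Proposition \ref{prop:rows} to this family, with $t=\lceil(2-\varepsilon)u\rceil$ and $b=\lceil1/\varepsilon\rceil$. Take the leftmost leaf at depth $k$, and allow all splits at all nodes. A YES instance of Clique gives $\OPT\ge N^{1-1/(2-\varepsilon)}\ge N^{1/2-\varepsilon}$. A NO instance gives $\OPT\le N^\varepsilon$.
\end{proof}

\section{Hardness from constraint satisfaction}\label{sec:csp}

When a 2-CSP is encoded by a family of sets, a solution may choose members that give many different values to one variable. The following code ensures that such members seldom overlap.

\subsection{A code with few collisions}

Let $w=2k$ and $a\ge5$. Let $q>wa$ be a prime, and let $Z\subseteq\F_q$ have $a$ elements. Let $G$ be the space of polynomials in $\F_q[X]$ of degree less than $w$. For $\alpha\in Z$ and $c,x\in G$, put
\[
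M_\alpha x=X^wx\bmod(X-\alpha)^w,\qquad \pi_\alpha(c,x)=c+M_\alpha x .
\]

\begin{lemma}\label{lem:code}
Every $T\subseteq G^2$ with $|T|\le k$ satisfies $\frac1a\sum_{\alpha\in Z}|\pi_\alpha(T)|\ge k^{-4/a}|T|$.
\end{lemma}

\begin{proof}
We follow \cite[Proposition 2.9]{BCDZ}. Identify $(c,x)$ with the polynomial $c+X^wx$ of degree less than $2w$. Then $\pi_\alpha$ is reduction modulo $(X-\alpha)^w$. The subspace design theorem for multiplicity codes \cite{GK} states that a space $W$ of such polynomials, of dimension $j\le w$, satisfies
\[
\sum_{\alpha}\dim(W\cap\ker\pi_\alpha)\le\frac{(2w-1)j}{w-j+1}.
\]
For $j\le k$ this is at most $4j$. So $\sum_\alpha\dim\pi_\alpha(W)\ge(a-4)\dim W$ for every subspace $W$ of the span of $T$.

The discrete Brascamp--Lieb inequality (\cite{CDKSY}, in the form of \cite[Theorem 1.8]{BCDZ}) states the following. If linear maps $\pi_\alpha$ on a finite vector space satisfy $\sum_\alpha\dim\pi_\alpha(W)\ge s\dim W$ for all subspaces $W$, then $\sum_\alpha H(\pi_\alpha\xi)\ge sH(\xi)$ for every random vector $\xi$, where $H$ denotes entropy. For $\xi$ uniform on a nonempty $T$, this gives $\sum_\alpha\log|\pi_\alpha(T)|\ge(a-4)\log|T|$. By convexity, the average of $|\pi_\alpha(T)|$ is at least $|T|^{1-4/a}$.
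\end{proof}

\subsection{The reduction from 2-CSP}

\begin{proposition}\label{prop:csp}
Fix integers $L\ge2$ and $r\ge2L$. Given a 2-CSP with $\kappa$ variables and at least one constraint, one can construct in FPT time a family divided into $k$ classes and an integer $u$. Both $k$ and $u$ are bounded by a computable function of $\kappa$, and:
\begin{enumerate}
\item[(i)] if the 2-CSP is satisfiable, some choice of one member per class has a union of size at most $u$;
\item[(ii)] if some choice of one member per class has a union of size less than $Lu$, the 2-CSP is satisfiable;
\item[(iii)] from any $k$ members with a union of size less than $Lu$, one can compute in FPT time an assignment satisfying at least a fraction $(4L)^{-1/r}$ of the constraints.
\end{enumerate}
\end{proposition}

\begin{proof}
A \emph{test} is an ordered $r$-tuple $e$ of constraints, with repetitions allowed. Let $I(e)$ be its set of variables, and let $h$ be the number of tests.
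\begin{itemize}
\item \textit{Parameters.} Put $u=a^\kappa$ and $k=hu$. Choose $a\ge5$ so large that $\zeta=1-k^{-4/a}$ is at most $1/(8\kappa Lr)$. Let $q$ be the least prime above $\max(wa,n^{1/w})$. Then $n\le|G|\le f(\kappa)n$, and we regard the domains as subsets of $G$.
\item \textit{Elements.} The ground set is $Z^\kappa\times G$. We say that $(z,y)$ lies \emph{over} $z$.
\item \textit{Members.} There is one class for each test $e$ and each $z\in Z^\kappa$. It has a member for each $c\in G$ and each assignment $x$ of $I(e)$ that satisfies all constraints of $e$. This member is
\[
\Big\{\Big(z',\ c+\sum_{i\in I(e)}M_{z'_i}x_i\Big)\ :\ z'\in Z^\kappa,\ z'_i=z_i\text{ for all }i\notin I(e)\Big\}.
\]
\end{itemize}
There are at most $f(\kappa)n^{2r+1}$ members.

If $x$ is a satisfying assignment, choose in class $(e,z)$ the restriction of $x$ and $c=\sum_{i\notin I(e)}M_{z_i}x_i$. All these members lie in the graph of the function $z\mapsto\sum_iM_{z_i}x_i$. This proves (i).

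Now choose any $k$ members whose union $U$ has size less than $Lu$. Suppose that $k_e$ of them belong to the test $e$, and let $U_e$ be their union. We make two observations.

\emph{First, $|U_e|\ge k_e/2$.} Fix the coordinates of $z$ outside $I=I(e)$, and let $T$ be the set of pairs $(c,x)$ used by the corresponding chosen members. There are at most $a^{|I|}|T|$ such members. The map $(c,x)\mapsto c+\sum_{i\in I}M_{z'_i}x_i$ is a composition of $|I|\le2r$ steps, each of which replaces $(c,x_i)$ by $\pi_{z'_i}(c,x_i)$. Apply Lemma \ref{lem:code} at each step, separately for each value of the remaining entries of $x$. For uniform $(z'_i)_{i\in I}$, the image of $T$ then has expected size at least $(1-\zeta)^{2r}|T|\ge|T|/2$. So these members cover at least $a^{|I|}|T|/2$ elements. Summing over the fixed coordinates gives the claim.

Call an element \emph{ambiguous} if it lies in two chosen members that give different values to some variable.

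\emph{Second, at most $|U|/(4L)$ elements are ambiguous.} Fix a variable $i$ and a line of the grid $Z^\kappa$ in direction $i$. Consider a chosen member that assigns $i$ and has elements over this line. These elements have second coordinates $\pi_\alpha(c',x_i)$, $\alpha\in Z$, for some $c'$. Let $T$ be the set of pairs $(c',x_i)$ that arise, so that $|T|\le k$. An element that is ambiguous because of $i$ has two preimages in $T$. Over this line, the number of such elements is therefore at most
\[
\sum_\alpha\big(|T|-|\pi_\alpha(T)|\big)\le\zeta a|T|\le2\zeta\sum_\alpha|\pi_\alpha(T)| .
\]
The last sum counts distinct elements of $U$ over the line. Summing over all lines and variables gives at most $2\kappa\zeta|U|\le|U|/(4L)$ ambiguous elements.

The chosen members through an unambiguous element define a consistent partial assignment, which we complete arbitrarily. If the element lies in $U_e$, its assignment satisfies $e$.

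For (ii), more than half of the points $z$ have at most $2L$ elements of $U$ over them. Fewer than $u/4$ elements are ambiguous. So some $z$ has at most $2L$ elements of $U$ over it, all unambiguous. If the 2-CSP is unsatisfiable, each of their assignments violates a constraint, and some test $e$ contains all these constraints. But the member chosen in class $(e,z)$ has an element over $z$, whose assignment satisfies $e$. This is a contradiction.

For (iii), let $\nu$ be the largest fraction of constraints satisfied by the assignment of an unambiguous element. Each unambiguous element lies in at most $\nu^rh$ of the sets $U_e$. Therefore
\[
\frac{hu}2\le\sum_e|U_e|\le h|U|\Big(\nu^r+\frac1{4L}\Big)\le hu\Big(L\nu^r+\frac14\Big),
\]
and $\nu^r\ge1/(4L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $L=\lceil1/\varepsilon\rceil$ and $r=2L$. Apply Proposition \ref{prop:rows} with $t=Lu$ and $b=L$. At the $j$-th node above the leftmost leaf, allow the splits of the $j$-th class. Parts (i) and (ii) give $\OPT\ge N^{1-1/L}$ for a satisfiable 2-CSP and $\OPT\le N^{1/L}$ otherwise.
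\end{proof}

\begin{proof}[Proof that (A) implies (B)]
Take $L>2/(1-\gamma)$, and take $r\ge2L$ with $(4L)^{-1/r}\ge1-\eta$. Use the same construction, but allow all splits at all nodes. For a satisfiable 2-CSP, the approximation returns a path with at least $N^{1-1/L-\gamma}>N^{1/L}$ rows. Its splits therefore belong to $k$ members with a union of size less than $Lu$. Part (iii) gives the required assignment. The reduction uses no randomness.
\end{proof}

\section{An approximation algorithm for uniform instances}\label{sec:alg}

We now assume (B) and prove (A). Fix $0<\varepsilon<\gamma-1/2$ and put $\theta=N^{\varepsilon/k}$. We may assume that $N$ exceeds any given computable function of $k$, since otherwise enumeration is FPT. For a set $P$ of splits, let $R_P$ be the set of rows that pass all of them.

\subsection{Finding most of a path}

\begin{lemma}\label{lem:most}
There is a randomized FPT algorithm with the following guarantee. It receives a subset of the splits, a set $R'\subseteq R$, and positive integers $j\le k$ and $v\le|R'|$. If $v$ rows of $R'$ all pass some $j$ of these splits, then with probability at least $1/2$ it returns a set $C$ of these splits with $0.9j\le|C|\le j$ and $|R'\cap R_C|\ge v/\theta$.
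\end{lemma}

\begin{proof}
Put $B=2\lceil2k^2/\varepsilon\rceil$. We form a 2-CSP with $j$ split variables and $B$ row variables. As in color coding \cite{AYZ}, a random partition of the given splits into $j$ classes provides the domains of the split variables. The domain of each row variable consists of $\lceil|R'|\ln(2B)/v\rceil$ independent uniform samples from $R'$. There are $jB$ constraints, requiring each chosen row to pass each chosen split. The instance is satisfiable with probability at least $j^{-j}/2$.

Run the algorithm of (B) with $\eta=1/20$, and stop it at its time bound. Let $R^*$ be the set of rows of $R'$ that pass at least $0.9j$ of the returned splits. If the algorithm succeeds, at least half of the row domains meet $R^*$.

Consider a fixed choice of $j$ splits with $|R^*|\le2^jv/\theta$. Each row domain meets $R^*$ with probability at most $2^{j+1}\ln(2B)/\theta$. The probability that half of them do so for some such choice is at most
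\[
N^k\,2^B\big(2^{k+1}\ln(2B)/\theta\big)^{B/2}\le f(k)N^{-k}.
\]
So, with probability at least $1/f(k)$, we obtain splits with $|R^*|>2^jv/\theta$. One of their $2^j$ subsets is then the required $C$. The output can be checked, and repetition raises the success probability to $1/2$.
\end{proof}

\subsection{Completing the path}

The algorithm collects partial paths that differ substantially from one another. If it finds many, two of them share many rows and can be merged. If it finds few, one of them contains a constant fraction of the missing optimal splits.

\begin{proof}[Proof that (B) implies (A)]
Assume that $\OPT\ge1$. A \emph{trial} starts with $P=\emptyset$ and repeats the following round. It outputs $P$ if $|P|=k$, and it is abandoned if a choice below is impossible.
\begin{enumerate}
\item Put $s=k-|P|$ and $j=\lceil0.9s\rceil$. Choose $v$ uniformly among the powers of two in $[1,|R_P|]$. Put $M=\lceil2\theta|R_P|/v\rceil$. Let $\delta$ be the largest power of $1/2$ with $2^kM\delta^{0.3s}\le1/2$.
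\item Build a list of at most $M$ sets $C$ of splits outside $P$. Each must satisfy $0.8s\le|C|\le s$ and $|R_{P\cup C}|\ge v/\theta$, and any two may share at most $0.6s$ splits. In one attempt to extend the list, keep each split outside $P$ independently with probability $\delta$, and apply Lemma \ref{lem:most} to the kept splits, $R_P$, $j$ and $v$. Give up after $N\delta^{-s}$ consecutive failures.
\item If the list has $M$ sets, find distinct listed sets $C,C'$ that maximize $|R_{P\cup C\cup C'}|$. Output $P$ together with $s$ splits of $C\cup C'$, and stop. This is possible since $|C\cup C'|\ge s$.
\item Otherwise, choose a random listed set and add a random nonempty subset of it to $P$.
\end{enumerate}
There are at most $k$ rounds. Since $M\le3N^2$ and $\delta^{-s}\le2^k(2^{k+1}M)^4$, a trial takes FPT time.

Fix an optimal set $O$ of $k$ splits, and consider a round with $P\subsetneq O$. Let $C^*$ be a $j$-subset of $O\setminus P$ that maximizes $v^*=|R_{P\cup C^*}|$. Then $v^*\ge\OPT$. With probability at least $1/(1+\log_2N)$ we have $v\le v^*<2v$. Assume this, so that $M\le5\theta|R_P|/v^*$.

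Suppose that step 3 is executed. The $M$ listed sets give subsets of $R_P$ of density at least $\rho=v/(\theta|R_P|)$, and $M\rho\ge2$. By convexity, their average pairwise intersection has density at least $\rho(M\rho-1)/(M-1)\ge\rho^2/2$. The output therefore has at least
\begin{equation}\label{eq:good}
\OPT^2/(8\theta^2N)
\end{equation}
rows.

As long as every listed set shares fewer than $0.3s$ splits with $C^*$, an attempt succeeds with probability at least $\delta^s/4$. Indeed, all of $C^*$ is kept with probability at least $\delta^s$. Independently, with probability at least $1/2$, no listed set has $0.3s$ or more kept splits outside $C^*$. Lemma \ref{lem:most} then returns an admissible set with probability at least $1/2$. So the probability of giving up in such a state is at most $Me^{-N/4}\le1/2$.

It follows that, with probability at least
\begin{equation}\label{eq:round}
\frac{1}{5\cdot2^{k+1}\,\theta\,(1+\log_2N)}\cdot\frac{v^*}{|R_P|},
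\end{equation}
the round either outputs a path achieving (\ref{eq:good}), or adds to $P$ a subset of $O$ of size at least $0.3s$. Call such a round successful.

Consider a trial in which all rounds are successful. Let $P_0,P_1,\dots$ be its successive sets, with $P_i=O$ after the last round. Since $0.7^7<0.1$, the set $P_{i+7}\setminus P_i$ contains at least $\lceil0.9(k-|P_i|)\rceil$ splits of $O$. By the choice of $C^*$, we get $|R_{P_{i+7}}|\le v_i^*$. Hence the product over the rounds telescopes:
\[
\prod_i\frac{v_i^*}{|R_{P_i}|}\ \ge\ \prod_i\frac{|R_{P_{i+7}}|}{|R_{P_i}|}\ \ge\ N^{-7}.
\]
As $\theta^k=N^\varepsilon$ and $N$ is large in terms of $k$, the product of the bounds (\ref{eq:round}) is at least $N^{-9}$ along every such sequence. By backward induction over the rounds, all rounds of a trial are successful with probability at least $N^{-9}$. Such a trial outputs $O$ or achieves (\ref{eq:good}).

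Run $2N^9$ trials. Also find a row that passes $k$ splits, which gives a path with at least one row. With probability at least $2/3$, the best path found has at least
\[
\max\Big\{1,\frac{\OPT^2}{8\theta^2N}\Big\}\ \ge\ \frac{\OPT}{\theta\sqrt{8N}}\ \ge\ \frac{\OPT}{N^\gamma}
\]
rows. This completes the proof of Theorem \ref{thm:equiv}.
\end{proof}

\section{Discussion and conclusion}\label{sec:end}

Unless FPT $=$ W[1], the degree of the polynomial in the running time of a pricing algorithm must grow with the depth. This remains true if the whole tree is written out in the input, and if a loss of $N^{1-\varepsilon}$ in reduced cost is accepted. In this sense, the efficient pricing algorithm sought in \cite{Firat} does not exist. Like the theorem of \cite{Firat}, our results concern worst-case data and dual values, rather than the dual values met in a particular run of CG.

Proposition \ref{prop:two} also shows that choosing $k$ sets with the smallest union is W[1]-hard to approximate within $2-\varepsilon$. We are not aware of an earlier constant-factor bound for that problem under FPT $\ne$ W[1].

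Two questions remain. Our reductions increase the parameter considerably, so they do not determine how fast the degree must grow with $k$. Also, hardness for uniform instances beyond $N^{1/2}$ still rests on PIH. By Theorem \ref{thm:equiv}, a W[1]-hardness proof for any exponent above $1/2$ would give every exponent below $1$, against randomized algorithms.

\end{document}
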